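\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\jp}[1]{\langle #1\rangle}
\renewcommand{\S}{\operatorname{S}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Sharp Thresholds for von Neumann Entropy\\ and Spectral Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what $n$ samples of an unknown quantum state $\rho$ reveal about its spectrum, up to a factor $1+o(1)$ in $n$ and a small perturbation of $\rho$. They reveal the function $\tr(\rho(z-\rho)^{-1})$, to an explicit accuracy, on the set where
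\[
\tr\bigl(\rho\,|z-\rho|^{-2}\bigr)\le n,
\]
and they reveal nothing else. Consequently, every mildly continuous unitarily invariant functional has a sharp sample threshold, located by a deterministic formula. We evaluate the formula for the von Neumann entropy in dimension $d$ and obtain the exact first-order minimax error, from constant accuracy down to $d^{-o(1)}$. The lower bound rests on a new structural fact: the gradient of the acceptance probability of any invariant test extends, up to negligible error, from the spectrum to a holomorphic function on the region where the displayed inequality fails.
\end{abstract}

\tableofcontents

\section{Introduction}

A basis-independent property of a quantum state is a function of its spectrum. The leading example is the von Neumann entropy $\S(\rho)=-\tr(\rho\log\rho)$. For probability distributions, the cost of estimating entropy is known up to constant factors \cite{VV11,JVHW15,WY16}, and Valiant's canonical tester \cite{Val11} handles all continuous symmetric properties with a subpolynomial overhead.

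The quantum theory began with the empirical Young diagram \cite{KW01,OW21,AISW20}, which needs order $d^2$ samples in dimension $d$. Subquadratic estimators \cite{PSTW26} and nearly quadratic lower bounds \cite{FOW26,Wan26} appeared in 2026. Chen, Gao, and Wang \cite{CGW26}, together with Wang's lower bound \cite{Wan26}, showed that estimating $\S(\rho)$ to error $\varepsilon$ takes
\begin{equation}\label{eq:known}
\Theta\!\left(\frac{d^2}{\varepsilon\log^2 d\,(1+\varepsilon\log^2d)}+\frac{\log^2d}{\varepsilon^2}\right)
\end{equation}
samples. Bakshi, Singh, and Tan \cite{BST26} matched Wang's bound for the whole spectrum. Each of these results pairs an estimator for one task with a family of hard instances, and the two meet up to an unspecified factor. They leave the underlying question open:
\[
\textit{Exactly what do $n$ samples reveal about the spectrum?}
\]

We answer it for every state. If $\rho$ has eigenvalues $\lambda_i$, let $\mu_\rho=\sum_i\lambda_i\delta_{\sqrt n\lambda_i}$. For a measure $\mu$ on $\R_+=[0,\infty)$, put
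\[
G_\mu(z)=\int\frac{d\mu(y)}{z-y},\qquad W_\mu(z)=\int\frac{d\mu(y)}{|z-y|^2},\qquad \Omega_\mu=\{z\in\C:W_\mu(z)>1\}.
\]
The region $\Omega_\mu$ comes from Biane's description of free convolution with the semicircle law \cite{Bia97}. With $\jp z=1+|z|$ and $r(z)=\operatorname{dist}(z,\R_+)$, define
\begin{equation}\label{eq:D}
\D_n(\rho,\sigma)=\sup_{z\notin\Omega_{\mu_\rho}\cup\R_+}\frac{r(z)^7}{\jp z^6}\,\bigl|G_{\mu_\rho}(z)-G_{\mu_\sigma}(z)\bigr|.
\end{equation}

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is $c_0>0$ such that the following holds for all $c\in(0,c_0]$, all $n\ge n_0(\delta,c)$, and all $d$. Call $d$-dimensional states $\rho,\sigma$ \emph{twins} if $\D_n(\rho,\sigma)\le n^{-1/2+c}$.
\begin{enumerate}
\item[(a)] A measurement on $\lceil(1+\delta)n\rceil$ samples of $\rho$ outputs a set of states, any two of which are twins, that contains $\rho$ with probability at least $1-e^{-n^c}$.
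\item[(b)] If $\rho,\sigma$ are twins, there are $d$-dimensional states $\tilde\rho,\tilde\sigma$ with $\|\tilde\rho-\rho\|_1,\|\tilde\sigma-\sigma\|_1\le n^{-c}$ such that the acceptance probabilities of any unitarily invariant test on $\lfloor(1-\delta)n\rfloor$ samples of $\tilde\rho$ and of $\tilde\sigma$ differ by at most $n^{-c}$.
\end{enumerate}
\end{theorem}

The success probability of a spectral estimation task therefore jumps from about $1/2$ or less to almost $1$ within a factor $1+o(1)$ in the number of samples, in the following sense.

\begin{corollary}\label{cor:all}
In the setting of Theorem~\ref{thm:main}, let $\Phi$ be any bounded unitarily invariant real functional. Let $\omega_\Phi$ be its modulus of continuity in trace norm, and let
\[
\Delta_\Phi=\tfrac12\sup\{|\Phi(\rho)-\Phi(\sigma)|:\rho,\sigma\text{ are twins}\}.
\]
With $\lceil(1+\delta)n\rceil$ samples, $\Phi$ can be estimated to error $\Delta_\Phi$ with probability at least $1-e^{-n^c}$. With $\lfloor(1-\delta)n\rfloor$ samples and any $\varepsilon<\Delta_\Phi-\omega_\Phi(n^{-c})$, no estimator achieves error $\varepsilon$ on all states with probability above $\frac12+n^{-c}$.
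\end{corollary}

The functional need not have the form $\tr f(\rho)$. For example, it may be the distance to an arbitrary set of spectra.

For the entropy, $\Delta_\Phi$ can be evaluated in terms of two quantities that involve neither $n$ nor $d$. The first is the conformal radius $R(\mu)$ at $0$ of the component of $\Omega_\mu$ containing $0$, with $R(\mu)=0$ if $0\notin\Omega_\mu$. Write $|\mu|$ for the total mass, and set
\[
R_0=\sup\Bigl\{R(\mu):\int\frac{d\mu(y)}y\le1\Bigr\},\qquad R_1=\sup\{R(\mu):|\mu|\le1\}.
\]
The second is
\[
B(v)=\sup\ 2\int_1^\infty\frac{\varphi_0(u)-\varphi_1(u)}{u^3}\,du,\qquad B=B(\infty),
\]
where $\varphi_0,\varphi_1$ range over characteristic functions that agree on $[-1,1]$ and belong to symmetric laws of variance at most $v$. We have $0<B\le2$, $\frac2{3\sqrt3}\le R_0\le1$, and $1\le R_1\le\frac4\pi$.

\begin{theorem}\label{thm:entropy}
Let $\varepsilon^*(n,d)$ be the infimum of the errors to which $\S(\rho)$ can be estimated from $n$ samples, with probability $2/3$ for every $d$-dimensional $\rho$. Let $d\to\infty$ and $\kappa=d/\sqrt n$. Then
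\[
\varepsilon^*(n,d)=\frac{(1+o(1))\,\pi^2}{16\log^2d}\times
\begin{cases}
\frac14BR_0\,\kappa^2, & d^{-o(1)}\le\kappa\to0,\\[3pt]
B\sup\limits_{|\mu|\le1}\bigl(\kappa_0-\int\frac{d\mu(y)}{y}\bigr)R(\mu), & \kappa\to\kappa_0\in(0,\infty),\\[7pt]
BR_1\,\kappa, & \kappa\to\infty,\ \kappa=o(\log^2d),\\[3pt]
\kappa\sup\limits_{|\mu|\le1}R(\mu)\,B\Bigl(\frac{16\,\mu(\{0\})}{\pi^2\theta R(\mu)}\Bigr), & \kappa/\log^2d\to\theta\in(0,\infty).
\end{cases}
\]
The same holds with any constant in $(1/2,1)$ in place of $2/3$.
\end{theorem}

The last case is constant accuracy, and the second is the crossover between the two rates in the first term of \eqref{eq:known}. Table~\ref{tab} inverts the other two.

\begin{table}[ht]
\centering
\caption{Samples needed for von Neumann entropy estimation when $d^{-o(1)}\le\varepsilon=o(1)$.}\label{tab}
\begin{tabular}{ccc}
\toprule
$\varepsilon\log^2d\to0$ & $\varepsilon\log^2d\to\infty$ & References\\
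\midrule
$O(d^2/\varepsilon^2)$ & $O(d^2/\varepsilon^2)$ & \cite{AISW20}\\ \addlinespace
$\Theta\Bigl(\dfrac{d^2}{\varepsilon\log^2d}\Bigr)$ & $\Theta\Bigl(\dfrac{d^2}{\varepsilon^2\log^4d}\Bigr)$ & \cite{CGW26,Wan26}\\ \addlinespace
$(1+o(1))\dfrac{\pi^2BR_0}{64}\dfrac{d^2}{\varepsilon\log^2d}$ & $(1+o(1))\Bigl(\dfrac{\pi^2BR_1}{16}\Bigr)^2\dfrac{d^2}{\varepsilon^2\log^4d}$ & This work\\
\bottomrule
\end{tabular}
\end{table}

We do not have closed forms for $B$, $R_0$, or $R_1$. Also, the perturbation in Theorem~\ref{thm:main}(b) means that the lower bound says nothing at accuracy finer than $n^{-c}$. In particular, it does not address the term $\log^2d/\varepsilon^2$ in \eqref{eq:known}, or non-tolerant testing.

\subsection{Technique Overview}

\paragraph{Prior approaches.}
The estimators in \cite{CGW26,BST26} are unbiased for $\tr p(\rho)$, where $p$ is a polynomial. Their variance is bounded through the quantum Hoeffding decomposition \cite{GB10}, with a loss of $C^j$ at order $j$. The lower bounds in \cite{Wan26,FOW26} match moments in specially designed ensembles. Neither side can lose a constant, or choose the instance, if Theorem~\ref{thm:main} is the goal. The use of a modulus of continuity to express minimax error goes back to \cite{DL91}, and its evaluation by complex analysis appears in \cite{PW19}.

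\paragraph{The estimator.}
Weak Schur sampling returns a Young diagram. We show that the Cauchy transform $m(z)$ of its cotransition measure satisfies Pastur's equation \cite{Pas72}, $m=G_{\mu_\rho}(z-m)$, with error about $n^{-1/2}$, uniformly in $\rho$ and $d$. The estimator keeps all states that fit this equation. The link between Young diagrams, Jucys--Murphy elements, and free probability is due to Kerov and Biane \cite{Ker00,Bia98,Bia01}. Such equations are used for deconvolution in random matrix theory \cite{ElK08,ATV20,MNP22}.

\paragraph{The Hoeffding decomposition in reverse.}
The kernel $\phi_{p,j}$ of \cite{CGW26} is $1/j$ times a divided difference of $p'$. There, bounds on derivatives give a bound on variance. We argue in the opposite direction. A test has variance at most one, so the gradient of its acceptance probability, viewed as a function on the spectrum, has small divided differences of every order. We interpolate this function at random eigenvalues. For the best distribution of nodes, the Newton series converges geometrically at $z$ as soon as $W_{\mu_\rho}(z)>1$. This is why the same region governs both bounds.

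\paragraph{From gradients to indistinguishability.}
Twins give nearly equal values to all statistics that are holomorphic on $\Omega_{\mu_\rho}$. We join them by a path of spectra along which these statistics barely move, using a few extra eigenvalues to cancel rounding errors. The acceptance probability of every test is then nearly constant along the path.

\paragraph{Entropy.}
The entropy gap between twins is the integral of $G_{\mu_\rho}-G_{\mu_\sigma}$ over the negative axis. Harmonic measure localizes this integral near $0$. There, the twin condition says that the laws of $\sqrt{\lambda_i}$ have the same cosine transform up to a frequency determined by $R(\mu_\rho)$.

\section{Preliminaries}

Throughout, $N=\sqrt n$, and $C$ denotes a constant that may change from line to line.

\subsection{Spectral measures}

A \emph{configuration} is a vector $y\in\R_+^d$. We write $\lambda_i=y_i/N$ and associate with $y$ the measure $\sum_i\lambda_i\delta_{y_i}$, which need not have mass one. For a signed measure $\nu$ on $(0,\infty)$, set
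\[
F_\nu(y)=\int_{(y,\infty)}\frac{d\nu(x)}x,\qquad \|\nu\|_*=\int_0^\infty|F_\nu|,\qquad I_\nu(g)=\int_0^\infty gF_\nu=\int\Bigl(\frac1y\int_0^yg\Bigr)d\nu(y).
\]
Thus $\|\nu\|_*=\sup_{|g|\le1}I_\nu(g)$, which is at most the total variation norm of $\nu$. For a configuration, $NF(y)$ counts the entries above $y$. Hence $\|\mu_\rho-\mu_\sigma\|_*$ is the $\ell_1$ distance between the sorted spectra.

For a nonzero positive measure $\mu$, the function $W_\mu$ is strictly decreasing in $|\Im z|$, and
\begin{equation}\label{eq:GW}
\Im G_\mu(z)=-W_\mu(z)\Im z,\qquad |G_\mu|^2\le|\mu|\,W_\mu.
\end{equation}
We use the two-constants theorem \cite{Ran95}: if a holomorphic function is bounded by $A$ on a domain, and by $a\le A$ on a part of the boundary that has harmonic measure at least $\alpha$ from $z$, then its modulus at $z$ is at most $a^\alpha A^{1-\alpha}$.

\subsection{Weak Schur sampling}

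Weak Schur sampling measures $\rho^{\otimes n}$ with the isotypic projectors $\Pi_\Lambda$, indexed by Young diagrams $\Lambda$ with $n$ boxes. We need the following standard facts; see \cite{OW21} and its references.
\begin{enumerate}
\item[(S1)] On inputs $\rho^{\otimes n}$, every unitarily invariant test can be simulated from $\Lambda$.
\item[(S2)] Removing a corner $\square$ with probability $\dim(\Lambda-\square)/\dim\Lambda$ turns the outcome for $n$ samples into the outcome for $n-1$ samples. Here $\dim$ counts standard tableaux.
\item[(S3)] $\Lambda$ is distributed as the RSK shape of a word with $n$ independent letters of law $(\lambda_i)$. The first $k$ rows of this shape have as many boxes as the largest union of $k$ weakly increasing subsequences \cite{Gre74}.
\end{enumerate}
Let $\mathrm{ct}(\square)$ be the column index minus the row index of a box, and define
\[
m_\Lambda(z)=\sum_{\text{corners }\square}\frac{\dim(\Lambda-\square)}{\dim\Lambda}\,\frac1{z-\mathrm{ct}(\square)/N}.
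\]
By Young's orthogonal form, this is the normalized trace of $(z-X_n/N)^{-1}$ in the irreducible representation $\Lambda$, where $X_n=\sum_{i<n}(i\ n)$. Kerov's formula for the cotransition measure \cite{Ker00}, written as a product over boxes, is
\begin{equation}\label{eq:kerov}
z-m_\Lambda(z)=z\prod_{\square\in\Lambda}\Bigl(1-\frac1{(Nz-\mathrm{ct}(\square))^2}\Bigr).
\end{equation}

\section{The estimator}

For $\Im z>0$, let $a(z)=\Im z/\jp z$. Note that $\Im(z-m_\Lambda(z))\ge\Im z$.

\begin{algorithm}[ht]
\caption{Confidence set for the spectrum}\label{alg}
\begin{algorithmic}[1]
\Require $n$ samples of a $d$-dimensional state $\rho$, and a tolerance $b>0$.
\State Obtain $\Lambda$ by weak Schur sampling.
\State \Return the set $\mathcal C$ of $d$-dimensional states $\sigma$ such that, whenever $\Im z>0$,
\begin{equation}\label{eq:fit}
\bigl|G_{\mu_\sigma}(z-m_\Lambda(z))-m_\Lambda(z)\bigr|\le\frac{b}{a(z)^5\jp z}.
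\end{equation}
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Coverage]\label{prop:cover}
Fix $c\in(0,1/2)$ and let $b=n^{-1/2+2c/3}$. For large $n$, every state $\rho$ belongs to $\mathcal C$ with probability at least $1-e^{-n^c}$.
\end{proposition}

\begin{proof}
Write $\eta=\Im z$ and $a=a(z)$. The left side of \eqref{eq:fit} is at most $2/\eta$, and it is $O(N/|z|^2)$ when $|z|\ge N^3$. So we may assume $a\ge N^{-1/4}$ and $|z|\le N^3$.

\emph{Concentration.} Delete one letter of the word in (S3). Each partial row sum drops by $0$ or $1$, so the nonzero changes of the row lengths are $\pm1$ and alternate in sign. The affected boxes have decreasing contents. Hence $\sum_\square f(\mathrm{ct}(\square))$ changes by at most $\sup|f|+\int|f'|$. For $f(x)=\log(1-(Nz-x)^{-2})$, this is $O(1/(n\eta^2))$. By \eqref{eq:kerov} and $|z-m_\Lambda|\le2\jp z/a$, changing one letter changes $m_\Lambda(z)$ by $O(1/(na^3\jp z))$. With $\bar m=\E\,m_\Lambda(z)$, McDiarmid's inequality gives
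\begin{equation}\label{eq:conc}
\Pr\Bigl[|m_\Lambda(z)-\bar m|>\frac{s}{Na^3\jp z}\Bigr]\le4e^{-s^2/C}.
\end{equation}

\emph{The mean.} Add a register $0$, and let $S_i$ swap registers $0$ and $i$. Put
\[
\mathcal R=\Bigl(z-\frac1N\sum_{i\le n}S_i\Bigr)^{-1},\qquad \mathcal R'=\Bigl(z-\frac1N\sum_{i<n}S_i\Bigr)^{-1}.
\]
Let $\mathcal E$ contract registers $1,\dots,n$ against $\rho^{\otimes n}$, and set $A=\mathcal E\mathcal R$ and $A'=\mathcal E\mathcal R'$. Permutation symmetry and the identity $\mathcal R=\mathcal R'+\mathcal R'S_n\mathcal R/N$ give
\[
zA-I=N\,\mathcal E[S_n\mathcal R]=N\rho A'+\mathcal E[Y\mathcal R],\qquad Y=S_n\mathcal R'S_n=(z-X_n/N)^{-1}.
\]
Since $\mathcal R$ commutes with permutations of registers $1,\dots,n$, we may replace $Y$ by its average under conjugation, which is $\sum_\Lambda m_\Lambda(z)\Pi_\Lambda$. Therefore $\|\mathcal E[Y\mathcal R]-\bar mA\|\le\E|m_\Lambda-\bar m|/\eta$. Also $\|A-A'\|\le1/(N\eta^2)$. With \eqref{eq:conc}, we get
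\[
\|(z-\bar m-N\rho)A'-I\|\le\frac{C}{Na^4\jp z}.
\]
Now $\bar m=\tr(\rho^{\otimes n}Y)=\tr(\rho A')$ and $\Im(z-\bar m)\ge\eta$. Multiplying by $\rho(z-\bar m-N\rho)^{-1}$ and taking the trace gives
\[
|\bar m-G_{\mu_\rho}(z-\bar m)|\le \frac C{Na^5\jp z}.
\]

The function $G_{\mu_\rho}$ is $\eta^{-2}$-Lipschitz on $\{\Im w\ge\eta\}$. Taking $s=bN/C$ in \eqref{eq:conc} proves \eqref{eq:fit} at $z$, with $b/2$ in place of $b$, except with probability $4\exp(-n^{4c/3}/C)$. Both sides of \eqref{eq:fit} are $N^{O(1)}$-Lipschitz in the range considered, so a union bound over a net of size $N^{O(1)}$ finishes the proof.
\end{proof}

\begin{proposition}[Diameter]\label{prop:diam}
Let $0<\delta<1/4$ and $n/3\le n'\le(1-2\delta)n$. Any $\sigma,\sigma'\in\mathcal C$ satisfy $\D_{n'}(\sigma,\sigma')\le C_\delta b$.
\end{proposition}

\begin{proof}
Let $\mu=\mu_\sigma$ and $H=G_{\mu_\sigma}-G_{\mu_{\sigma'}}$. We first show that
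\begin{equation}\label{eq:H}
|H(w)|\le C_\delta b\,\jp w^6/|\Im w|^7\qquad\text{whenever }W_\mu(w)\le1-\delta.
\end{equation}
Assume $\Im w>0$, and put $\alpha=\delta a(w)/10$. If $\alpha^6\le b$, then $|H(w)|\le2/\Im w$ suffices. Otherwise, let $\Gamma$ be the image of the curve $\{a(z)=\alpha\}$ under $z\mapsto z-m_\Lambda(z)$.

At a point $w'=z-m_\Lambda(z)$ of $\Gamma$, \eqref{eq:fit} gives $|w'+G_\mu(w')-z|\le\alpha$. If $W_\mu(w')\le1-\delta$, then \eqref{eq:GW} yields $\delta\Im w'\le2\alpha\jp z$ and $\jp z\le3\jp{w'}$, so $a(w')<a(w)$. Along the vertical ray above $w$, $W_\mu$ decreases and $a$ increases. Hence $\Gamma$ misses this ray.

The curve $\Gamma$ lies in $\{\Im\ge\alpha\}$ and is a bounded displacement of $\{a=\alpha\}$. It therefore separates the ray from the real axis. On $\Gamma$ we have $|w'+i|\le C\jp z/\alpha$, so $|(w'+i)H(w')|\le Cb\alpha^{-6}$ by \eqref{eq:fit}. This function vanishes at infinity, and the maximum principle gives \eqref{eq:H}.

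Next, suppose $W_\mu(w)\le1-2\delta$ and $\Re w<0$. Then \eqref{eq:H} holds on the circle of radius $s=\delta|w|/4$ about $w$. The function $\log|H|$ is subharmonic, and the mean of $-\log|\Im w'|$ over this circle is at most $\log(2/s)$. So $|\Im w|$ may be replaced by $r(w)$ in \eqref{eq:H} on all of $\{W_\mu\le1-2\delta\}$. Finally, passing from $n$ to $n'$ dilates the plane by $\sqrt{n'/n}$ and turns the condition $W\le n'/n$ into $W\le1$.
\end{proof}

\section{Indistinguishability analysis}

In this section $0<\delta<1/10$ is fixed, $\tau=1-4\delta$, and $n$ is large in terms of $\delta$. A quantity is \emph{negligible} if it is $N^{-\omega(1)}$, uniformly in $d$ and in the states.

\begin{proposition}[Indistinguishability]\label{prop:lower}
There is $c_1=c_1(\delta)>0$ such that the following holds with $\gamma=N^{-c_1}$. If $\D_n(\rho,\sigma)\le1/(\gamma N)$, there are states $\tilde\rho,\tilde\sigma$ of the same dimension, with $\|\tilde\rho-\rho\|_1,\|\tilde\sigma-\sigma\|_1\le\gamma^{1/5}$, whose weak Schur sampling distributions on at most $(1-5\delta)n$ samples are within total variation distance $\gamma$.
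\end{proposition}

We first bound the divided differences of the gradient of a test, then extend the gradient holomorphically, and finally integrate it along a path.

\subsection{Divided differences of the gradient}

For a $d\times d$ matrix $X$, let $\Gamma(X)=e^{-\tr X}\bigoplus_{k\ge0}X^{\otimes k}/k!$. Fix a set of Young diagrams of arbitrary sizes, and let $\Pi$ be the sum of their projectors. Then $\tr(\Pi\,\Gamma(X))$ is an entire symmetric function of the eigenvalues of $X$. For a configuration $y$, set
\[
u(y)=\tr\bigl(\Pi\,\Gamma(\tau N\operatorname{diag}y)\bigr),\qquad g_i=\frac{\partial u}{\partial y_i}.
\]
This is the acceptance probability on a Poisson number of samples with mean $\tau n\sum_i\lambda_i$. Write $g[i_1,\dots,i_j]$ for the divided difference of the data $y_i\mapsto g_i$ at $y_{i_1},\dots,y_{i_j}$.

The next lemma is an inequality of Bhattacharyya type \cite{Bha46}. Its orthogonal expansion is the Poisson form of the Hoeffding decomposition.

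\begin{lemma}\label{lem:bessel}
If the $y_i$ are positive and distinct, then for every $j\ge1$,
\begin{equation}\label{eq:bessel}
\sum_{i_1,\dots,i_j\ \mathrm{distinct}}\lambda_{i_1}\cdots\lambda_{i_j}\,\bigl|g[i_1,\dots,i_j]\bigr|^2\le j\tau^j.
\end{equation}
\end{lemma}

\begin{proof}
Let $x=\tau Ny$ and $X=\operatorname{diag}x$. For a complex matrix $Z$, put $V(Z)=\Gamma(X+Z)\Gamma(X)^{-1/2}$. In the Hilbert--Schmidt inner product,
\[
\langle V(Z'),V(Z)\rangle=\exp\Bigl(\sum_{a,b}\frac{Z_{ab}\overline{Z'_{ab}}}{x_b}\Bigr),\qquad \tr\bigl(\Pi\,\Gamma(X+Z)\bigr)=\langle\Pi\,\Gamma(X)^{1/2},V(Z)\rangle.
\]
By the first identity, the Taylor coefficients of $V$ are orthogonal, and the coefficient of a squarefree monomial $\prod Z_{ab}$ has squared norm $\prod x_b^{-1}$. The vector $\Pi\,\Gamma(X)^{1/2}$ has norm at most one. By Bessel's inequality, the squared squarefree coefficients of $\tr(\Pi\,\Gamma(X+Z))$, weighted by $\prod x_b$, sum to at most one.

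Let $Z$ be supported on a directed cycle through a set $J$ of $j$ indices, and let $\zeta$ be the product of its entries. The corresponding block of $X+Z$ has characteristic polynomial $\prod_{a\in J}(z-x_a)-\zeta$. So $x_a$ moves by $\zeta/\prod_{b\in J\setminus a}(x_a-x_b)+O(\zeta^2)$, and the coefficient of $\zeta$ is
\[
\sum_{a\in J}\frac{\partial u/\partial x_a}{\prod_{b\in J\setminus a}(x_a-x_b)}=(\tau N)^{-j}g[J].
\]
Its weight is $(\tau n)^j\prod_{a\in J}\lambda_a$. Each $J$ carries $(j-1)!$ directed cycles and has $j!$ orderings, which gives \eqref{eq:bessel}.
\end{proof}

\subsection{Holomorphic extension of the gradient}

\begin{lemma}\label{lem:holo}
There is an absolute constant $C$ with the following property. Let $\log^2N\le P\le N^{1/C}$, and let $U\subseteq\{|z|<P\}$ be open and symmetric about $\R$. Suppose that a configuration satisfies $\sum_i\lambda_i\le4$ and
\begin{equation}\label{eq:hyp}
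\sum_i\frac{\lambda_i}{|z-y_i|^2+P^{-2}}>(1+\delta)\tau\qquad(z\in U).
\end{equation}
Then there is a holomorphic $g$ on $U$, real on $U\cap\R$, such that $|g|\le P^C$ and $\sum_{i:y_i\in U}y_i|g(y_i)-g_i|^2$ is negligible.
\end{lemma}

\begin{proof}
Choose $P^{O(1)}$ discs $U_k$ of radius $\delta/(10P)$, centered at points $z_k\in U$, such that the discs of half the radius cover $U$. We use \eqref{eq:hyp} only at the $z_k$. By continuity and Montel's theorem, we may therefore assume that the $y_i$ are positive and distinct.

Let $\pi_k(i)$ be the probability distribution proportional to $\lambda_i/(|z_k-y_i|^2+P^{-2})$. With $q=1-\delta/2$, \eqref{eq:hyp} gives
\begin{equation}\label{eq:pi}
\pi_k(i)\sup_{z\in U_k}|z-y_i|^2\le\frac{q\lambda_i}\tau,\qquad \pi_k(i)\le2P^2\lambda_i,\qquad\pi_k(i)=O(P^3/N).
\end{equation}
For the last bound, treat $y_i\le2P$ and $y_i>2P$ separately. Draw $K=\lceil\log^2N\rceil$ indices from each $\pi_k$, all independently. The event $\mathcal A$ that all drawn indices are distinct has probability at least $1/2$. If $i_1,\dots,i_j$ are any $j$ of the draws, then \eqref{eq:bessel} and \eqref{eq:pi} give
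\begin{equation}\label{eq:newton}
\E\Bigl[1_{\mathcal A}\sup_z\Bigl|g[i_1,\dots,i_j]\prod_{l<j}(z-y_{i_l})\Bigr|^2\Bigr]\le2P^2jq^{j-1}.
\end{equation}
Here $z$ ranges over the intersection of the discs for which these draws were made.

On $\mathcal A$, let $p_k$ be the polynomial interpolating the data at the $K$ nodes drawn from $\pi_k$. We have three estimates, each in mean square on $\mathcal A$.
\begin{enumerate}
\item[(i)] $\sup_{U_k}|p_k|\le P^{O(1)}$. This follows by applying \eqref{eq:newton} to each term of Newton's formula.
\item[(ii)] $\sup_{U_k\cap U_{k'}}|p_k-p_{k'}|$ is negligible. To see this, exchange the nodes one at a time. Replacing $a$ by $b$, with the set $J$ of other nodes fixed, changes the interpolant by
\[
\bigl((z-y_a)-(z-y_b)\bigr)\,g[J,a,b]\prod_{l\in J}(z-y_l).
\]
Both terms are covered by \eqref{eq:newton} with $j=K+1$.
\item[(iii)] $\bigl(\sum_{y_i\in U_k}\lambda_i|g_i-p_k(y_i)|^2\bigr)^{1/2}$ is negligible. Indeed, if $J$ is the set of nodes, the remainder is $0$ for $i\in J$ and $g[J,i]\prod_{l\in J}(y_i-y_l)$ otherwise. By \eqref{eq:bessel} and \eqref{eq:pi}, the expected sum is at most $(K+1)q^K$.
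\end{enumerate}
By Markov's inequality, some outcome in $\mathcal A$ satisfies all three for all $k,k'$, at the cost of a factor $P^{O(1)}$.

Take a smooth partition of unity $(\psi_k)$ on $U$, subordinate to the discs, with gradients $P^{O(1)}$. Put $\tilde g=\sum_k\psi_kp_k$. Since $\sum_k\bar\partial\psi_k=0$, (ii) shows that $\bar\partial\tilde g$ is negligible on $U$. Hence
\[
g(z)=\tilde g(z)-\frac1\pi\int_U\frac{\bar\partial\tilde g(w)}{z-w}\,dA(w)
\]
is holomorphic on $U$ and differs negligibly from $\tilde g$. Both conclusions follow from (i) and (iii). They persist when $g$ is replaced by $(g(z)+\overline{g(\bar z)})/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

Write $\mu=\mu_\rho$ and $\nu=\mu_\sigma-\mu_\rho$. We use $\poly$ for $\gamma^{-O(1)}$, with an absolute constant in the exponent. By taking $c_1$ small, we can make $\poly$ smaller than any prescribed positive power of $N$.

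\paragraph{Step 1: The large eigenvalues are already close.}
We claim that, for $\gamma^{-1/4}\le M\le\gamma^{-1}$,
\begin{equation}\label{eq:large}
\|(1-e^{-y/M})\nu\|_*\le C(\log M)/M.
\end{equation}
We must bound $\int f\,d\nu$, where $f(y)=(1-e^{-y/M})y^{-1}\int_0^yg$ and $|g|\le1$. Here $f(0)=0$, $|f|\le1$, and $|f'(y)|\le C/(M+y)$. Let $z(x)=x+i(1+x/M)$. For $y\in[0,N]$,
\[
-\frac1\pi\Im\frac{z'(x)}{z(x)-y}=\frac1\pi\,\frac{1+y/M}{|z(x)-y|^2}
\]
is a probability density in $x\in\R$. It is at most a constant times the Cauchy density with center $y$ and scale $(M+y)/M$. Let $\bar f(y)$ be the mean of $f1_{[0,2N]}$ under it. Since
\[
|f(x)1_{[0,2N]}(x)-f(y)|\le C\min\{1,|x-y|/(M+y)\},
\]
we have $|\bar f-f|\le C(\log M)/M$ on $[0,N]$. For $x\ge0$ we have $\Im z(x)\ge1$, so $z(x)\notin\Omega_\mu$. Hence
\[
\Bigl|\int\bar f\,d\nu\Bigr|\le C\int_0^{2N}|G_\nu(z(x))|\,dx\le\frac\poly N,
\]
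which proves \eqref{eq:large}.

If $d\le\gamma^{1/2}N$, take $M=\gamma^{-1/4}$. The measures $e^{-y/M}\mu_\rho$ and $e^{-y/M}\mu_\sigma$ have mass at most $Md/N\le\gamma^{1/4}$. So $\|\nu\|_*\le\gamma^{1/5}$, and we can give $\tilde\rho$ and $\tilde\sigma$ the same spectrum. From now on, $d>\gamma^{1/2}N$.

\paragraph{Step 2: A path of configurations.}
Set
\[
\chi(z)=e^{-\gamma z},\qquad T=\gamma^{-2},\qquad h=\gamma^{10},\qquad D=\lceil\gamma^{-13}\rceil,
\]
and define the positive measures
\[
\mu_t=(1-\gamma^{1/3})\,(\mu+t\chi\nu)\big|_{(0,T]},\qquad0\le t\le1.
\]
For $t\in\{0,1\}$, let $y^{(t)}$ be the nonincreasing sequence with $\lfloor NF_{\mu_t}(y)\rfloor$ entries above $y$, for almost every $y>0$. Since $1-\chi(y)\le\gamma y$, each has at most $(1-\gamma^{1/3})(d+\gamma N)$ entries. Pad the shorter one with zeros.

Let $Q=\lceil\gamma^{-C}\rceil$ for a large absolute $C$. During the $j$th of $Q$ equal time intervals, move the entries with index $i\equiv j\pmod Q$ from $y_i^{(0)}$ to $y_i^{(1)}$, with $\sqrt{y_i}$ linear in time. Write the measure of the resulting configuration as $\mu_t+e_t$. In a sorted sequence, each residue class contains a fraction $1/Q$ of the entries above any level, up to one entry. Therefore
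\begin{equation}\label{eq:path}
\|e_t\|_*\le C\Bigl(\frac1Q+\frac{QT}N\Bigr)\le\frac CQ,\qquad\sum_i\frac{\dot y_i^2}{y_i}\le N\poly.
\end{equation}

\paragraph{Step 3: Correcting eigenvalues.}
For $\vartheta\in\R^D$, let $\beta_\vartheta$ be the measure of the configuration with $k=\lfloor\gamma^3N/D\rfloor$ entries at each point $T\sin^2(\vartheta_l/2)$. Its mass is at most $\gamma$. Let $\vartheta_l^0=\pi l/(D+1)$. Let $\mathcal P$ be the space of real polynomials of degree less than $D$, with the supremum norm on $[0,T]$.

The derivatives $p_j$ of the Chebyshev polynomials $T_j(1-2y/T)$, $1\le j\le D$, form a basis of $\mathcal P$ with norms at most $D^2$. They satisfy
\[
I_{\beta_\vartheta}(p_j)=\frac kN\sum_{l=1}^D(\cos j\vartheta_l-1).
\]
Apart from the factor $k/N$, this map has Jacobian $(-j\sin j\vartheta^0_l)_{j,l}$ at $\vartheta^0$. Its singular values are at least $1$, by orthogonality of the sine transform, and the second derivatives are at most $D^2$. The quantitative inverse function theorem now gives the following. For every linear functional $\mathcal L$ on $\mathcal P$ of norm at most $D^{-C}$, there is $\vartheta$ with $|\vartheta-\vartheta^0|\le D^{-2}$ and
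\begin{equation}\label{eq:control}
I_{\beta_\vartheta}-I_{\beta_{\vartheta^0}}=\mathcal L\quad\text{on }\mathcal P.
\end{equation}
Moreover, $\vartheta$ is a smooth function of $\mathcal L$ with derivative at most $\poly$.

These eigenvalues also fill $[0,T]$. An interval $[x,x+h/2]\subseteq[h/2,T]$ contains at least $Dh/(C\sqrt{xT})$ of the $D$ points. Hence
\begin{equation}\label{eq:fill}
\beta_\vartheta(J)\ge\gamma^4h^{3/2}/C=h^2/(C\gamma)\qquad\text{for every interval $J\subseteq[0,T]$ of length $h$.}
\end{equation}

The full configuration consists of the entries of $\rho$ above $T$, which never move, the entries from Step 2, and the correcting entries. Its measure is
\[
\tilde\mu_t=\mu|_{(T,\infty)}+\mu_t+e_t+\beta_{\vartheta(t)},
\]
with $\vartheta(t)$ chosen in Step 6. It has at most $(1-\gamma^{1/3})d+3\gamma N\le d$ entries.

\paragraph{Step 4: One domain for the whole path.}
Let
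\[
\mathcal W(z)=\max\{W_\mu(z),h^2/r(z)^2\},\qquad U=\{z:\mathcal W(z)>1-2\delta,\ \Re z<T+h\}.
\]
The set $U$ contains the $h$-neighborhood of $[0,T]$ and lies in $\{r\le2\}$. Its real section is an interval and its vertical sections are symmetric intervals, so it is simply connected. We check \eqref{eq:hyp} for $\tilde\mu_t$ with $P=1/(\gamma h)$.

Within distance $3h$ of $[0,T]$, it follows from \eqref{eq:fill}. Any other $z\in U$ has $r(z)\ge2h$ and $W_\mu(z)>1-2\delta$. Let $z^*$ be the lowest point with
\[
\Re z^*=\Re z,\qquad \Im z^*\ge\sqrt{(\Im z)^2+P^{-2}},\qquad W_\mu(z^*)\le1.
\]
Then $W_\mu(z^*)\ge1-2\delta-o(1)$, and the left side of \eqref{eq:hyp} is at least $W_{\tilde\mu_t}(z^*)$.

By \eqref{eq:GW} and the bound on $\D_n$, we have $|W_\nu(z^*)|\le\poly/N$. Since $|\chi(y)-\chi(\Re z^*)|\le2\gamma|z^*-y|$, Cauchy--Schwarz gives $W_{\chi\nu}(z^*)=O(\gamma)$. The part of $\chi\nu$ above $T$ is negligible. Also $|W_{e_t}(z^*)|\le CTh^{-3}\|e_t\|_*=o(1)$. Altogether,
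\[
W_{\tilde\mu_t}(z^*)\ge1-2\delta-o(1)>(1+\delta)\tau.
\]

\paragraph{Step 5: Splitting the difference of the endpoints.}
We claim that there is $\alpha=\alpha(\delta)>0$ such that every bounded holomorphic $g$ on $U$ satisfies
\begin{equation}\label{eq:split}
|I_{\mu_1-\mu_0}(g)|\le N^{-1-\alpha/3}\|g\|_U+N^{-1/3}\|g\|_{[0,T]},
\end{equation}
where both norms are supremum norms.

Let $f(z)=z^{-1}\int_0^zg$. Then $\|f\|_U\le\poly\|g\|_U$ and $\|f\|_{[0,T]}\le\|g\|_{[0,T]}$. Since $|\nabla\log\mathcal W|\le2/r$, there is a $\poly$-Lipschitz cutoff $\psi$ that equals $1$ on $\{\mathcal W\ge1,\Re z\le T/3\}$ and is supported in $\{\mathcal W\ge1-\delta,\Re z\le T/2\}$. The Cauchy--Pompeiu formula gives
\[
\int\psi f\chi\,d\nu=-\frac1\pi\int(\bar\partial\psi)\,f\chi\,G_\nu\,dA.
\]
On $\Re z\ge T/3$ the factor $\chi$ is negligible, and $G_\nu$ is locally integrable. What remains of the right side is an integral over
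\[
A=\{1-\delta\le\mathcal W\le1,\ \Re z\le T/3\},
\]
where $|G_\nu|\le\poly/N$. Thus $|I_{\mu_1-\mu_0}(g)|\le(\poly/N)\|f\|_A$, up to a negligible multiple of $\|g\|_U$.

Fix $z\in A$ and write $r=r(z)$. The disc of radius $\delta r/10$ about $z$ lies in $U$. Moving a point vertically toward $\R$, or rotating it about $0$ toward $\R_+$, does not increase its distance to any $y\ge0$. So these moves do not decrease $\mathcal W$. Use the first move if $\Re z\ge0$, and the second otherwise. It follows that $U$ contains a corridor from $z$ to $[0,T]$ of length $O(r)$ and width at least $\delta r/C$.

The harmonic measure of $[0,T]$ from $z$ in $U\setminus[0,T]$ is therefore at least some $\alpha(\delta)>0$. By the two-constants theorem,
\[
|f(z)|\le\|f\|_U^{1-\alpha}\|f\|_{[0,T]}^\alpha\le N^{-\alpha/2}\|f\|_U+N^{1/2}\|f\|_{[0,T]}.
\]
This proves \eqref{eq:split} once $c_1$ is small in terms of $\alpha$.

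Apply the Hahn--Banach theorem to the functions $g$ that are real on $\R$. It gives a decomposition $I_{\mu_1-\mu_0}=\mathcal L_1+\mathcal L_2$, where $|\mathcal L_1(g)|\le N^{-1-\alpha/3}\|g\|_U$ and $\mathcal L_2$ is a functional on $C[0,T]$ of norm at most $N^{-1/3}$.

\paragraph{Step 6: Conclusion.}
Choose $\vartheta(t)$ by \eqref{eq:control} with $\mathcal L=-I_{e_t}-t\mathcal L_2$. This is allowed by \eqref{eq:path} and the choice of $Q$. The full path still satisfies $\sum_i\dot y_i^2/y_i\le N\poly$, and hence $\sum_i|\dot y_i|\le N\poly$. It does not depend on the test. By construction,
\begin{equation}\label{eq:flow}
\sum_ip(y_i)\dot y_i=N\bigl(I_{\mu_1-\mu_0}(p)-\mathcal L_2(p)\bigr)\qquad(p\in\mathcal P).
\end{equation}

Fix a test and a time $t$, and let $g$ be given by Lemma~\ref{lem:holo}. It is bounded by $\poly$ on the $h$-neighborhood of $[0,T]$. Since $Dh/T\ge1/\gamma$, its truncated Chebyshev series $p\in\mathcal P$ approximates it on $[0,T]$ with negligible error. Using Cauchy--Schwarz and then \eqref{eq:flow}, we find, up to negligible terms,
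\[
\frac{du}{dt}=\sum_ig_i\dot y_i\approx\sum_ig(y_i)\dot y_i\approx\sum_ip(y_i)\dot y_i\approx N\mathcal L_1(g).
\]
Hence $|du/dt|\le\poly\cdot N^{-\alpha/3}\le\gamma/2$. The test was arbitrary, so the two Poissonized diagram distributions at the endpoints are within total variation distance $\gamma/2$.

By construction and \eqref{eq:large} with $M=1/\gamma$, both $\|\tilde\mu_0-\mu_\rho\|_*$ and $\|\tilde\mu_1-\mu_\sigma\|_*$ are $O(\gamma^{1/3})$. In particular, both endpoint configurations have mass $1+O(\gamma^{1/3})$. Normalize them and place them in the ordered eigenbases of $\rho$ and $\sigma$. This defines $\tilde\rho$ and $\tilde\sigma$. Each Poisson sample size exceeds $(1-5\delta)n$ except with negligible probability, so (S2) completes the proof. \qed

\section{Proof of the main theorems}

\subsection{The sharp threshold}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), run Algorithm~\ref{alg} on $\lceil(1+\delta)n\rceil$ samples with the tolerance of Proposition~\ref{prop:cover}. Proposition~\ref{prop:diam}, with $\delta/4$ in place of $\delta$, bounds $\D_n$ on $\mathcal C$ by $C_\delta n^{-1/2+2c/3}\le n^{-1/2+c}$. For (b), use (S1) and Proposition~\ref{prop:lower} with $\delta/10$ in place of $\delta$, and take $c_0=c_1/10$.
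\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
For the upper bound, return the midpoint of $\inf_{\mathcal C}\Phi$ and $\sup_{\mathcal C}\Phi$. For the lower bound, Theorem~\ref{thm:main}(b) gives $\tilde\rho,\tilde\sigma$ with $|\Phi(\tilde\rho)-\Phi(\tilde\sigma)|>2\varepsilon$. Apply the same Haar-random unitary to all samples, run the estimator, and compare its output with the midpoint of these two values. This is an invariant test. Success probability above $\frac12+n^{-c}$ would contradict (b).
\end{proof}

\subsection{The von Neumann entropy}

Let $L=\log N=(1+o(1))\log d$, $\ell=\min\{\kappa,1\}$, and $k=\kappa/\ell$. For a state, put $x_i=y_i/\ell$ and
\[
\bar\mu_\rho=\frac kd\sum_{i=1}^dx_i\delta_{x_i},\qquad\xi_\rho=\frac1d\sum_{i=1}^d\delta_{L\sqrt{x_i}}.
\]
Then $W_{\bar\mu_\rho}(z)=W_{\mu_\rho}(\ell z)$ and $G_{\bar\mu_\rho}(z)=G_{\mu_\rho}(\ell z)/\ell$. Also $|\bar\mu_\rho|=\ell^{-2}$ and $\int d\bar\mu_\rho/x\le k$, so $\int d\bar\mu_\rho/(1+x)\le1$.

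Let $k_0=\lim k$ and $\theta=\lim k/L^2$. Call a measure $\mu$ on $\R_+$ \emph{admissible} if $|\mu|\le\lim\ell^{-2}$ and $\int d\mu/x\le k_0$. Define
\[
p(\mu)=1-\frac1{k_0}\int\frac{d\mu}x,\qquad t(\mu)=\frac4{\pi\sqrt{R(\mu)}},
\]
with $p(\mu)=1$ if $k_0=\infty$. Here $p$ is the fraction of eigenvalues available near $0$, and $t$ is the highest frequency at which they are visible. The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}[Visible frequencies]\label{lem:edge}
Suppose $\D_n(\rho_n,\sigma_n)\le N^{-1+o(1)}$, and that $\bar\mu_{\rho_n},\xi_{\rho_n},\xi_{\sigma_n}$ converge vaguely on $[0,\infty)$ to $\mu,\xi,\xi'$. Then $\varphi(u)=\int\cos(uw)\,d(\xi-\xi')(w)$ vanishes on $[0,t(\mu))$, and
\[
\frac{L^2}{\ell^2k}\bigl(\S(\sigma_n)-\S(\rho_n)\bigr)\longrightarrow4\int_0^\infty\frac{\varphi(u)}{u^3}\,du.
\]
\end{lemma}

\begin{lemma}[Invisible frequencies]\label{lem:build}
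Let $\mu$ be admissible, with $p=p(\mu)>0$ and $t=t(\mu)<\infty$. Let $\varphi_0,\varphi_1$ be characteristic functions that agree on $[-1,1]$ and belong to symmetric laws of finite variance $v$, with $\theta v\le t^2\mu(\{0\})$. For every $s\in(0,1)$ there are states with $\D_n(\rho_n,\sigma_n)\le(L/\ell)^{O(1)}/N$ such that $\xi_{\rho_n}-\xi_{\sigma_n}$ converges vaguely to a measure with cosine transform $sp\,(\varphi_0-\varphi_1)(u\sqrt s/t)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
We show that
\begin{equation}\label{eq:limit}
\frac{L^2}{\ell^2k}\,\varepsilon^*(n,d)\longrightarrow\sup_{\mu\text{ admissible}}\frac{p(\mu)}{t(\mu)^2}\,B\Bigl(\frac{t(\mu)^2\mu(\{0\})}\theta\Bigr),
\end{equation}
where the argument of $B$ is $\infty$ if $\theta=0$, and measures with $R(\mu)=0$ contribute $0$.

Apply Corollary~\ref{cor:all} with $\delta,c\to0$ so slowly that $n^c$ exceeds every fixed power of $L/\ell$. The Fannes--Audenaert inequality \cite{Aud07} gives $\omega_{\S}(n^{-c})=O(n^{-c}L)=o(\ell^2k/L^2)$. The hypotheses are unaffected by a factor $1+o(1)$ in $n$. So it suffices to prove \eqref{eq:limit} with $\Delta_{\S}$ in place of $\varepsilon^*$.

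\emph{Upper bound.} Take any sequence of twins, and pass to a subsequence to which Lemma~\ref{lem:edge} applies. The limit $\mu$ is admissible. Since $\varphi(0)=0$, the measures $\xi$ and $\xi'$ have equal mass. This mass is at most $p(\mu)$, because eigenvalues with $x_i$ bounded away from $0$ escape to infinity in $\xi_{\rho_n}$. The identity
\[
\bar\mu_{\rho_n}([0,A^2/L^2])=\frac k{L^2}\int_{[0,A]}w^2\,d\xi_{\rho_n}
\]
shows that $\theta\int w^2d\xi\le\mu(\{0\})$ when $\theta>0$. If $p(\mu)=0$ or $t(\mu)=\infty$, then $\varphi=0$. Otherwise, add equal atoms at $0$ to bring both masses to $p(\mu)$, normalize, symmetrize, and dilate by $t(\mu)$. The resulting pair competes in the definition of $B(t(\mu)^2\mu(\{0\})/\theta)$. Hence $2\int\varphi(u)u^{-3}du$ is at most the right side of \eqref{eq:limit}.

\emph{Lower bound.} Laws of finite variance suffice in the definition of $B(\infty)$. Indeed, multiply both laws by $(\sin\eta w/\eta w)^2$. Their transforms then agree on $[-1+2\eta,1-2\eta]$. Put the missing mass at $0$, dilate, and let $\eta\to0$. Now apply Lemma~\ref{lem:edge}, along subsequences, to the states of Lemma~\ref{lem:build}. Half of their normalized entropy gap tends to
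\[
\frac{s^2p}{t^2}\cdot2\int_1^\infty\frac{\varphi_0(u)-\varphi_1(u)}{u^3}\,du.
\]
Letting $s\to1$ proves \eqref{eq:limit}.

\emph{The four cases.} Dilating $\mu$ by a factor $a$ and multiplying it by $a^2$ multiplies both $R(\mu)$ and $\int d\mu/x$ by $a$. This turns \eqref{eq:limit} into the stated formulas. The factor $\frac14$ is $\max_a a(1-a)$.

\emph{The constants.} If $|\mu|\le1$, then $\Omega_\mu$ lies in the strip $|\Im z|<1$, and $\Omega_{\delta_0}$ is the unit disc. So $1\le R_1\le4/\pi$. If $\int d\mu/y\le1$, then $-\frac14\notin\Omega_\mu$, so $R_0\le1$ by Koebe's theorem. The measure $\frac13\delta_{1/3}$ gives $R_0\ge2/(3\sqrt3)$. The bound $B\le2$ is immediate. P\'olya's criterion gives distinct characteristic functions $\varphi_0\ge\varphi_1$ that agree on $[-1,1]$, so $B>0$. Mixing a finite-variance pair with $\delta_0$ then gives $B(v)>0$ for every $v>0$.
\end{proof}

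\appendix

\section{Proof of the frequency bounds}\label{app}

Suppose $\int d\mu/(1+x)<\infty$. The function $W_\mu$ is lower semicontinuous, continuous off $\R_+$, and strictly decreasing in $|\Im z|$ unless $\mu=0$. So $\Omega_\mu=\{|\Im z|<v_\mu(\Re z)\}$ for a continuous function $v_\mu\ge0$, and its components are Jordan domains in the sphere. If $0\in\Omega_\mu$, let $\phi_\mu$ map the unit disc conformally onto the component of $0$, with $\phi_\mu(0)=0$ and $\phi_\mu'(0)=R(\mu)$. It is real on $(-1,1)$. By Carath\'eodory's theorem \cite{Pom92}, it extends to a homeomorphism of the closures.

\subsection{Visible frequencies}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
Let $H_n=G_{\bar\mu_{\rho_n}}-G_{\bar\mu_{\sigma_n}}$. Since $\S(\rho)=\log N-\int\log y\,d\mu_\rho(y)$, we have
\begin{equation}\label{eq:gap}
\S(\sigma_n)-\S(\rho_n)=\ell^2\int_0^\infty H_n(-x)\,dx.
\end{equation}
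For every $s>0$,
\begin{equation}\label{eq:laplace}
\frac1kH_n(-s^2/L^2)=\int\frac{s^2}{s^2+w^2}\,d(\xi_{\rho_n}-\xi_{\sigma_n})(w)\longrightarrow s\int_0^\infty e^{-su}\varphi(u)\,du.
\end{equation}
To pass to the limit in \eqref{eq:gap}, we bound $H_n$ on the negative axis.

Let $\mu_\eta=(1+\eta)\mu+\eta\delta_0$. As $\eta\downarrow0$ we have $v_{\mu_\eta}\downarrow v_\mu$, so $t(\mu_\eta)\to t(\mu)$ by the Carath\'eodory kernel theorem \cite{Pom92}. Fix $\eta$. Let $E$ be the image under $\phi_{\mu_\eta}$ of the unit circle with a short open arc around $1$ removed. Then $E$ is compact in $\C\setminus\R_+$, and $W_\mu\le1/(1+\eta)$ on it. Since $W_{\bar\mu_{\rho_n}}\to W_\mu$ uniformly on $E$, the hypothesis gives $|H_n|\le N^{-1+o(1)}$ there.

Let $\mathfrak h$ be the harmonic measure of $E$ in $\C\setminus(\R_+\cup E)$, extended by $1$ on $E$. In the unit disc slit along $[0,1)$, the circle has harmonic measure $(\frac4\pi+o(1))\sqrt x$ from $-x$ as $x\downarrow0$. This is seen by mapping to a half-disc with the square root. Removing a short arc changes the constant $4/\pi$ by as little as we like. So we can arrange that, for some $x_0\in(0,1)$,
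\[
\mathfrak h(-x)\ge(1-\eta)\,t(\mu_\eta)\sqrt x\qquad(0<x\le x_0).
\]

Put $A=\frac1{1-z}-G_{\bar\mu_{\rho_n}}$ and $A'=\frac1{1-z}-G_{\bar\mu_{\sigma_n}}$. Both functions preserve the upper and lower half-planes and are positive on the negative axis. Hence
\[
\Theta=\frac{\sqrt{A'}-\sqrt A}{\sqrt{A'}+\sqrt A}=\frac{H_n}{(\sqrt{A'}+\sqrt A)^2}
\]
is holomorphic and bounded by $1$ on $\C\setminus\R_+$. On $E$, the last denominator has modulus at least $|A|$. This is bounded below, because the numbers $1/(x-z)$, $x\ge0$, lie in a sector of opening less than $\pi$. On the negative axis, the denominator is at most $4(k+1)\le8k$. The two-constants theorem gives
\begin{equation}\label{eq:dom}
|H_n(-x)|\le8k\exp\bigl(-(1-o(1))L\,\mathfrak h(-x)\bigr).
\end{equation}

Consequently, the limit in \eqref{eq:laplace} is at most $8\exp(-(1-\eta)t(\mu_\eta)s)$ in modulus. A bounded continuous function whose Laplace transform is $O(e^{-ts})$ as $s\to\infty$ vanishes on $[0,t]$. Letting $\eta\to0$ proves the first assertion.

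By \eqref{eq:dom}, the integral of $|H_n(-x)|$ over $[x_0,1]$ is $N^{-\Omega(1)}$. For $x\ge1$ we have $W_{\bar\mu_{\rho_n}}(-x)\le1$, so $|H_n(-x)|\le N^{-1+o(1)}/x$. Equality of the two total masses also gives $|H_n(-x)|\le N^{1+o(1)}/x^2$. Thus $[1,\infty)$ contributes $N^{-1+o(1)}$. On $(0,x_0]$, substitute $x=s^2/L^2$ and use dominated convergence with \eqref{eq:laplace} and \eqref{eq:dom}. The normalized entropy gap tends to
\[
\int_0^\infty2s^2\int_0^\infty e^{-su}\varphi(u)\,du\,ds=4\int_0^\infty\frac{\varphi(u)}{u^3}\,du.\qedhere
\]
\end{proof}

\subsection{Invisible frequencies}

\begin{proof}[Proof of Lemma~\ref{lem:build}]
Let $\zeta_0,\zeta_1$ be the two laws, and define
\[
X(w)=\phi_\mu\Bigl(s\tanh^2\frac{\pi w}{4L}\Bigr).
\]
This function is holomorphic near the strip $|\Im w|\le L$, and maps the strip into a fixed compact set $K\subset\Omega_\mu$. For real $w$, we have $0\le L^2X(w)\le Cw^2$ and $L^2X(w)\to sw^2/t^2$. Choose $\eta\in(0,1-s^2)$ so small that $\mu^\flat=(1-\eta)\mu|_{[0,1/\eta]}$ satisfies $W_{\mu^\flat}>1$ on a compact neighborhood $K'$ of $K$.

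We specify the rescaled eigenvalues $x_i$ of the two states in three groups. All remaining eigenvalues are zero.
\begin{enumerate}
\item Take $\lfloor spd\rfloor$ equally spaced quantiles of $X(w)$, with $w\sim\zeta_0$ for $\rho_n$ and $w\sim\zeta_1$ for $\sigma_n$. Their contribution to $\bar\mu$ tends to an atom at $0$ of mass $s^2p\theta v/t^2\le\mu^\flat(\{0\})$.
\item Discretize the rest of $\mu^\flat$ by rounding its counting function, in the same way for both states. If $k_0<\infty$, this takes at most $(1-p+o(1))d$ eigenvalues. If $k_0=\infty$, first move the mass below $k^{-1/2}$ to $k^{-1/2}$; then $o(d)$ eigenvalues suffice.
\item Use one more eigenvalue to make the trace one. Since $|\mu^\flat|<\lim\ell^{-2}$, it is positive and its rescaled value tends to infinity.
\end{enumerate}
This uses at most $d$ eigenvalues, and $\xi_{\rho_n}-\xi_{\sigma_n}$ has the stated limit. Also $\bar\mu_{\rho_n}\to\mu^\flat$ vaguely. By lower semicontinuity, $K'\subset\Omega_{\bar\mu_{\rho_n}}$ for large $n$.

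It remains to bound $\D_n$. For $z\notin K'$, the function $f(x)=x/(z-x)$ and its derivative are $O(1/\jp z)$ on $K$. Since $\varphi_0=\varphi_1$ on $[-1,1]$, the Cauchy transform of $\zeta_0-\zeta_1$ is at most $2e^{-L}/L$ in modulus on the lines $|\Im w|=L$. On the strip,
\[
f(X(w))-f(X(\infty))=O\bigl(e^{-|\Re w|/L}/\jp z\bigr).
\]
Cauchy's formula therefore gives $\int f(X)\,d(\zeta_0-\zeta_1)=O(1/(N\jp z))$. Passing to quantiles adds $O(1/(d\jp z))$. After multiplication by $k=O(L^2)$, the first group contributes $(L/\ell)^{O(1)}/N$ to $\D_n$. The second group cancels.

The same argument with $f(x)=x$ bounds the difference between the traces of the two first groups. It shows that the eigenvalues in the third group have values $y,y'$ with $|y-y'|\le(L/\ell)^{O(1)}$. They contribute at most $|z||y-y'|/(Nr(z)^2)$ to $|G_{\mu_{\rho_n}}(z)-G_{\mu_{\sigma_n}}(z)|$, and hence at most $(L/\ell)^{O(1)}/N$ to \eqref{eq:D}.
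\end{proof}

\end{document}
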